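\documentclass[10pt]{siamltex}
\usepackage{amsmath,amssymb,a4wide}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sone}{{\sc Srand}}
\newcommand{\Stwo}{{\sc Srand2}}
\newcommand{\Sthree}{{\sc Srand3}}

\title{Spectral residual methods for nonlinear systems with indefinite Jacobian: sharp conditions for global convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral residual methods solve a nonlinear system $F(x)=0$ by moving along $\pm F(x)$ only.
Their convergence theory shows that limit points satisfy $F^TJF=0$, where $J$ is the Jacobian, and hence guarantees a solution only when the symmetric part of $J$ is definite.
We give a derivative-free linesearch along the same directions whose limit points also satisfy $F^TJ^2F\le0$, for every starting point and every safeguarded steplength rule.
Convergence to a solution follows for a class of Jacobians which contains all nonsingular symmetric matrices, and an R-linear rate is obtained when $F$ is twice continuously differentiable.
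We prove that no approximate norm descent method along $\pm F(x)$ has such a guarantee on a larger open class.
We also find the exact convergence thresholds for the \Sone\ algorithm of Meli, Morini, Porcelli and Sgattoni.
\end{abstract}

\section{Introduction}
We consider the nonlinear system
\begin{equation}\label{ns}
F(x)=0,
\end{equation}
where $F:\R^n\to\R^n$ is continuously differentiable with Jacobian $J$, and iterations of the form
\begin{equation}\label{iter}
x_{k+1}=x_k-t_kF(x_k),\qquad t_k=\pm\gamma_k\beta_k .
\end{equation}
In the spectral residual methods of \cite{Sane,Dfsane}, $\beta_k$ is a steplength of Barzilai--Borwein type \cite{BB}, and a linesearch provides the sign and the factor $\gamma_k\in(0,1]$.
A common requirement on the linesearch is the approximate norm descent condition of Li and Fukushima \cite{LF00},
\begin{equation}\label{and}
\|F(x_{k+1})\|\le(1+\eta_k)\|F(x_k)\|,\qquad \eta_k>0,\qquad \sum_{k=0}^\infty\eta_k\le\eta<\infty .
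\end{equation}
It makes the residual norms converge, but their limit may be positive.

Meli, Morini, Porcelli and Sgattoni \cite{MMPS} gave conditions under which the limit $x^*$ of \Sone, a method derived from \cite{Pand}, solves (\ref{ns}); see Theorems 5.3 and 5.4 of the arXiv version.
Let $\rho\in(0,1)$ be the sufficient decrease parameter.
If the symmetric part of $J(x^*)$ is positive definite, their conditions hold when its condition number is below a bound of order $1/\rho$ or $1/\sqrt\rho$.
If it is indefinite, they assume that certain Rayleigh quotients along the run stay away from zero.

Later, Papini, Porcelli and Sgattoni \cite{PPS} changed the sufficient decrease term. Every limit point of their algorithm \Stwo\ satisfies
\begin{equation}\label{first}
F(x^*)^TJ(x^*)F(x^*)=0,
\end{equation}
which is also the stationarity condition in \cite{Dfsane}.
Grapiglia and Chorobura \cite{GC} studied the complexity of related methods, and obtained $\|F\|\le\epsilon$ in $O(|\log\epsilon|)$ evaluations for strongly monotone $F$.
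When the symmetric part of $J$ is indefinite, (\ref{first}) does not imply $F(x^*)=0$, even for linear $F$.
The remedies we know of use other directions: coordinate directions \cite{GS}, random directions \cite{BM}, or directions built from a difference approximation to $JF$ when $J$ is symmetric \cite{LF99}.
Minimizing the residual norm exactly along $F(x_k)$ is not a remedy, as it can stagnate on symmetric indefinite linear systems \cite{He,VK}.

Our aim is to show that the directions $\pm F(x_k)$ suffice, provided that after backtracking the step is moved close to the \emph{far end} of an interval of acceptable steps. The contributions are the following.
\begin{itemize}
\item We introduce a method of the form (\ref{iter}), called \Sthree, whose limit points satisfy both (\ref{first}) and $F(x^*)^TJ(x^*)^2F(x^*)\le0$ (Theorem \ref{thm:main}, our main result).
Consequently, the iterates converge to a solution as soon as the Jacobian $A$ at one limit point satisfies
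\begin{equation}\label{H}
u^TA^2u>0\quad\mbox{for all $u\ne0$ such that } u^TAu=0 .
\end{equation}
This covers all matrices with definite symmetric part and all nonsingular symmetric matrices, with no bound on the condition number.
\item For twice continuously differentiable $F$ we obtain a third condition on the limit points, and an $O(|\log\epsilon|)$ evaluation bound without monotonicity (Theorems \ref{thm:second} and \ref{thm:rate}).
\item These conditions are sharp. In particular, (\ref{H}) describes the largest open set of nonsingular matrices for which a method satisfying (\ref{iter})--(\ref{and}) can be globally convergent for every $\eta$ (Corollary \ref{cor:lin}).
\item For the unmodified \Sone, we remove all the assumptions on $J(x^*)$ made in \cite{MMPS} for the long steplength, and find the exact threshold for the short one (Theorem \ref{thm:srand}).
\end{itemize}

Some ingredients have known counterparts.
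Two steps with opposite steplengths produce a displacement along the difference quotient used in \cite{LF99}, see (\ref{reverse}).
Steplengths of both signs are classical in Richardson's iteration for indefinite linear systems \cite{dBR}.
Over-relaxed steps were studied for convex quadratics in \cite{RS}, and positivity of $u^TA^2u$ was used in \cite{SS} to exclude stagnation of two steps of GMRES.

Section 2 describes the algorithms. Section 3 deals with \Sone, Section 4 contains the convergence analysis for indefinite Jacobians, and Section 5 proves its sharpness. Conclusions are drawn in Section 6.

\subsection{Notations}
Norms are Euclidean and $\kappa(A)$ is the corresponding condition number. The symmetric and skew-symmetric parts of $A$ are $A_S$ and $A_K$. We set
\[
q(x,u)=u^TJ(x)u,\qquad b(x,u)=u^TJ(x)^2u,\qquad h(x,u)=\|J(x)u\|^2+F(x)^TF''(x)[u,u],
\]
where $h$ is used only for $F$ of class $C^2$.
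If $F(x)\ne0$, we let $u(x)=F(x)/\|F(x)\|$ and write $q(x)$, $b(x)$, $h(x)$ for the values at $(x,u(x))$.
Finally, $F_k=F(x_k)$, $u_k=u(x_k)$ and $q_k=q(x_k)$.

\section{Preliminaries}
Let $G_k=\int_0^1J(x_k+s(x_{k+1}-x_k))\,ds$, so that $F_{k+1}-F_k=-t_kG_kF_k$.
The long and short spectral steplengths can be written as \cite[Section 3]{MMPS}
\begin{equation}\label{betas}
\beta_{k,1}=\frac1{u_{k-1}^TG_{k-1}u_{k-1}},\qquad
\beta_{k,2}=\frac{u_{k-1}^TG_{k-1}u_{k-1}}{\|G_{k-1}u_{k-1}\|^2},
\end{equation}
with $|\beta_{k,1}|=\infty$ if the first denominator vanishes.
Given $0<\beta_{\min}<\beta_{\max}$, the BB1 and BB2 rules take $|\beta_k|$, $k\ge1$, to be the projection of $|\beta_{k,1}|$ and $|\beta_{k,2}|$, respectively, onto $[\beta_{\min},\beta_{\max}]$.
Unless a rule is named, we assume only that $|\beta_k|\in[\beta_{\min},\beta_{\max}]$. This includes all the rules in \cite{MMPS}.

Fix $\rho,\sigma\in(0,1)$, $r\in\{1,2,3\}$, $\mu\in[0,\rho)$ and a sequence $\{\eta_k\}$ as in (\ref{and}), and let $\gamma_{-1}=1$.
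We call $\gamma\in(0,1]$ \emph{acceptable} at iteration $k$ if at least one of the two values $t=\pm\gamma\beta_k$ satisfies
\begin{equation}\label{ls}
\|F(x_k-tF_k)\|\le(1+\tilde\eta_k-\rho\gamma^r)\|F_k\|,\qquad \tilde\eta_k=\eta_k+\mu\gamma_{k-1}^r .
\end{equation}
All sufficiently small $\gamma$ are acceptable, since $\tilde\eta_k>0$.

The algorithms \Sone\ ($r=1$, $\mu=0$) and \Stwo\ ($r=2$, $\mu=0$) let $\gamma_k$ be the first acceptable value among $1,\sigma,\sigma^2,\dots$, and take a step which satisfies (\ref{ls}).
They also test a stronger inequality. That test affects only the choice between the two signs, and our results hold however this choice is made.
The new method is Algorithm 2.1.

\begin{center}
\framebox[\textwidth]{\parbox{0.95\textwidth}{\vspace{4pt}
{\bf Algorithm 2.1: The \Sthree\ algorithm}\\[4pt]
Given $x_0\in\R^n$ and the parameters above, with $r=3$. Set $t_{-1}=0$.\\
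For $k=0,1,2,\dots$, as long as $F_k\ne0$, do\\
\hspace*{12pt}1. Choose $\beta_k$ with $|\beta_k|\in[\beta_{\min},\beta_{\max}]$. Set $\gamma=\hat\gamma=1$ and $\gamma^\circ=|t_{k-1}/\beta_k|$.\\
\hspace*{12pt}2. While $\gamma$ is not acceptable\\
\hspace*{36pt}2.1 Set $\hat\gamma=\gamma$.\\
\hspace*{36pt}2.2 If $\sigma\hat\gamma<\gamma^\circ<\hat\gamma$ set $\gamma=\gamma^\circ$, otherwise set $\gamma=\sigma\hat\gamma$.\\
\hspace*{12pt}3. While $\hat\gamma-\gamma>\gamma^2$\\
\hspace*{36pt}3.1 Set $\gamma'=(\gamma+\hat\gamma)/2$.\\
\hspace*{36pt}3.2 If $\gamma'$ is acceptable set $\gamma=\gamma'$, otherwise set $\hat\gamma=\gamma'$.\\
\hspace*{12pt}4. Set $\gamma_k=\gamma$, let $t_k$ minimize $\|F(x_k-tF_k)\|$ over $t=\pm\gamma_k\beta_k$, and set $x_{k+1}=x_k-t_kF_k$.
\vspace{4pt}}}
\end{center}

If $\gamma=1$ is acceptable, the full spectral step is taken.
In general Step 2 ends with $\gamma\ge\sigma\gamma_k$, so an iteration costs $O(1+|\log\gamma_k|)$ evaluations of $F$, as plain backtracking does.
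For $\mu=0$ the method satisfies (\ref{and}). A positive $\mu$ turns part of the decrease required at one iteration into a tolerance for the next, and is needed only in Theorem \ref{thm:rate}.

We use three properties of the linesearches.
\begin{description}
\item[P1)] If $\gamma_k<1$, some $\hat\gamma_k$ with $\gamma_k<\hat\gamma_k\le\min\{1,\gamma_k/\sigma\}$ is not acceptable. In \Sone\ and \Stwo\ we take $\hat\gamma_k=\gamma_k/\sigma$. In \Sthree\ we have in addition $\hat\gamma_k\le\gamma_k+\gamma_k^2$.
\item[P2)] In \Sthree, if $|t_k|<|t_{k-1}|<\beta_{\min}$, then $|t_{k-1}/\beta_k|$ is not acceptable at iteration $k$.
\item[P3)] If $0<s\le\beta_{\min}$ and every $\gamma$ with $\gamma|\beta_k|\in[\sigma s,s]$ is acceptable, then $|t_k|\ge\sigma s$.
\end{description}
Property P1) holds by construction. Properties P2) and P3) hold because backtracking can jump neither over $\gamma^\circ$ nor over a closed interval whose endpoints have ratio $\sigma$, and Step 3 never decreases $\gamma$.

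From now on we consider runs with $F_k\ne0$ for all $k$. The next lemma adapts standard arguments from \cite{LF00,Pand,PPS}.

\begin{lemma}\label{lem:basic}
Let $\{x_k\}$ be generated by any of the three algorithms, and let $R=e^{\eta+\mu}\|F_0\|$.
\begin{description}
\item[{\rm(i)}] $\|F_k\|\le R\exp\big(-(\rho-\mu)\sum_{j=0}^{k-1}\gamma_j^r\big)$ for all $k$.
\item[{\rm(ii)}] $\|F_k\|$ tends to a limit $\ell$, and $x_{k+1}-x_k\to0$. If $\ell>0$, then $\gamma_k\to0$.
\item[{\rm(iii)}] For \Sone, $\{x_k\}$ converges to a point $x^*$. If $F(x^*)\ne0$, then $|q(x^*)|\limsup_k|\beta_k|\le\rho$.
\item[{\rm(iv)}] For \Stwo\ and \Sthree, every limit point $x^*$ with $F(x^*)\ne0$ satisfies $q(x^*)=0$.
\end{description}
\end{lemma}
\begin{proof}
Item (i) follows from (\ref{ls}) and $1+a\le e^a$.
If $\sum\gamma_k^r=\infty$, it gives $\|F_k\|\to0$.
Otherwise $\gamma_k\to0$ and $\sum\tilde\eta_k<\infty$, and $\|F_k\|$ converges because $\|F_k\|\exp(-\sum_{j<k}\tilde\eta_j)$ is nonincreasing.
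In both cases $\|x_{k+1}-x_k\|\le\beta_{\max}\gamma_k\|F_k\|\to0$.
For \Sone\ we have $\rho\gamma_k\|F_k\|\le\|F_k\|-\|F_{k+1}\|+\eta_kR$, so the steps are summable and $\{x_k\}$ converges.

Now let $x_k\to x^*$ along a subsequence, with $F(x^*)\ne0$. Then $\ell>0$ and $\hat\gamma_k\to0$.
The derivative of $\|F(x-tF(x))\|/\|F(x)\|$ with respect to $t$ tends to $-q(x^*)$ as $(x,t)\to(x^*,0)$.
Since both signs violate (\ref{ls}) at $\hat\gamma_k$, we get
\[
1-\hat\gamma_k|\beta_k|\big(|q(x^*)|+o(1)\big)>1-\rho\hat\gamma_k^r .
\]
Thus $|\beta_k|\,|q(x^*)|\le\rho\hat\gamma_k^{r-1}+o(1)$, which gives (iii) and (iv).
\end{proof}

\section{Exact thresholds for the \Sone\ algorithm}
Condition numbers enter \cite{MMPS} because the Rayleigh quotients at two consecutive iterations are bounded separately.
If the method fails, however, the residual direction converges and the two quotients have the same limit.
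A limit of this kind was used in \cite[Section 3]{BM} under the assumption that no backtracking occurs.

\begin{theorem}\label{thm:srand}
Let $x^*$ be the limit of a sequence generated by \Sone. Then $F(x^*)=0$ in each of the following cases:
\begin{enumerate}
\item $\limsup_k|\beta_k\,u_k^TG_ku_k|>\rho$;
\item $|\beta_k|\ge|\beta_{k,1}|$ for infinitely many $k$;
\item the BB1 rule is used, and $|u^TJ(x^*)u|>\rho/\beta_{\max}$ for all unit vectors $u$;
\item $|\beta_k|\ge|\beta_{k,2}|$ for infinitely many $k$, and
\begin{equation}\label{angle}
|u^TJ(x^*)u|>\sqrt\rho\,\|J(x^*)u\|\quad\mbox{for all unit vectors } u .
\end{equation}
\end{enumerate}
If $J(x^*)$ is symmetric positive definite, (\ref{angle}) is equivalent to $\kappa(J(x^*))<(1+\sqrt{1-\rho})^2/\rho$.
\end{theorem}
\begin{proof}
Suppose $F(x^*)\ne0$, and let $u^*=u(x^*)$ and $q^*=q(x^*)$. Then $u_k\to u^*$, $G_k\to J(x^*)$ and $u_k^TG_ku_k\to q^*$.
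Set $\theta=|q^*|\limsup_k|\beta_k|$. In case 1 we have $\theta>\rho$.
By (\ref{betas}), cases 2, 3 and 4 give, respectively,
\[
\theta\ge1,\qquad \theta\ge\min\{1,\beta_{\max}|q^*|\},\qquad \theta\ge(q^*)^2/\|J(x^*)u^*\|^2 .
\]
So $\theta>\rho$ in all cases, contrary to Lemma \ref{lem:basic}(iii).

For a symmetric positive definite $A$ with condition number $\kappa$, the Kantorovich inequality states that the minimum of $\|v\|^4/(v^TAv\;v^TA^{-1}v)$ over $v\neq0$ is $4\kappa/(1+\kappa)^2$.
Taking $v=A^{1/2}u$, we see that (\ref{angle}) means $4\kappa/(1+\kappa)^2>\rho$, which is the stated bound.
\end{proof}

Item 1 contains the general criteria of \cite[Theorems 5.3 and 5.4]{MMPS}, which require $|\beta_k\,u_k^TG_ku_k|>\frac32\rho$ for all large $k$, among other conditions.
Item 2 needs no assumption on $J(x^*)$.
In the symmetric case, Item 4 raises the bound $2/(3\rho)$ on the condition number to about $4/\rho$ for small $\rho$.
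The thresholds in Items 3 and 4 cannot be improved, as the next result shows.

\begin{proposition}\label{prop:srand}
Let $F(x)=A(x-\bar x)$ and $F_0\ne0$. Suppose that either {\rm(a)} $\beta_{\max}|q_0|<\rho$, or {\rm(b)} the BB2 rule is used, $|q_0|<\sqrt\rho\,\|Au_0\|$ and $|\beta_0q_0|<\rho$.
If $\eta$ is sufficiently small, the limit of \Sone\ is not a zero of $F$.
\end{proposition}
\begin{proof}
In case (b), $|\beta_k|\le\max\{|\beta_0|,|q_{k-1}|/\|Au_{k-1}\|^2\}$ for $k\ge1$.
Hence in both cases there are $\delta>0$ and a closed ball $B$ centered at $x_0$, free of zeros and independent of $\eta$, such that $|\beta_kq_k|\le\rho-\delta$ whenever $x_0,\dots,x_k\in B$.
For such $k$,
\[
\|F_{k+1}\|\ge u_k^TF_{k+1}=(1-t_kq_k)\|F_k\|\ge\big(1-(\rho-\delta)\gamma_k\big)\|F_k\|,
\]
and (\ref{ls}) yields $\delta\gamma_k\le\eta_k$.
Therefore $\|x_{k+1}-x_0\|\le\beta_{\max}(\eta/\delta)\max_B\|F\|$. For small $\eta$, induction shows that all iterates lie in $B$.
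\end{proof}

If $A$ is nonsingular and $A_S$ is indefinite, (a) holds on a nonempty open set of starting points.
Thus no steplength rule makes \Sone\ globally convergent on such systems for every $\eta$, and the linesearch has to be changed.

\section{Convergence analysis for indefinite Jacobians}
We compare the steps with the local flow $\Phi_t$ of $\dot x=-F(x)$.
Let $F(x^*)\ne0$ and $v=J(x^*)F(x^*)$. The second derivative of $t\mapsto\Phi_t(x)$ is $JF$ evaluated at $\Phi_t(x)$, so
\begin{equation}\label{euler}
x-tF(x)=\Phi_t(x)-\tfrac12t^2\big(v+o(1)\big)\qquad\mbox{as }(x,t)\to(x^*,0).
\end{equation}
By the inverse function theorem, for small $a>0$ the map $(\tau,w)\mapsto\Phi_\tau(x^*+w)$, with $|\tau|<a$, $w\perp F(x^*)$ and $\|w\|<a$, is a $C^1$ diffeomorphism onto a neighbourhood $W$ of $x^*$.
We use $(\tau(x),w(x))$ as coordinates on $W$. Since $w$ is constant along the flow, (\ref{euler}) gives
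\begin{equation}\label{drift}
w(x-tF(x))-w(x)=-\tfrac12t^2\big(d+o(1)\big),\qquad d=Dw(x^*)v .
\end{equation}
Hence short steps drift across the flow lines in a direction which does not depend on their sign. The main theorem shows that \Sthree\ cannot stagnate where this drift reduces $\|F\|$.

\begin{theorem}\label{thm:main}
Suppose that $F$ is continuously differentiable on $\R^n$, and let $\{x_k\}$ be generated by \Sthree. Then every limit point $x^*$ satisfies
\[
F(x^*)^TJ(x^*)F(x^*)=0\qquad\mbox{and}\qquad F(x^*)^TJ(x^*)^2F(x^*)\le0 .
\]
\end{theorem}
\begin{proof}
We may assume $\ell=\|F(x^*)\|>0$. By Lemma \ref{lem:basic}, $t_k\to0$ and $q$ vanishes at every limit point.
Suppose, for a contradiction, that $b^*=b(x^*)>0$. With $N(x)=\|F(x)\|$ we have
\begin{equation}\label{slope}
\nabla N(x^*)^Tv=\ell b^*>0 .
\end{equation}

\emph{Step 1: the whole sequence converges to $x^*$.}
Let $g(\tau,w)=N(\Phi_\tau(x^*+w))$. This function is $C^1$, and $\partial_\tau g=-Nq$ vanishes at the origin.
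So (\ref{slope}) reads $\nabla_wg(0)^Td>0$.
For a small $c>0$, the closed convex cone
\[
{\cal C}=\{z\perp F(x^*):\ \nabla_wg(0)^Tz\le-2c\|z\|\}
\]
contains $-d$ in its interior relative to $F(x^*)^\perp$. Reduce $a$ so that $\|\nabla_wg-\nabla_wg(0)\|\le c$ on the domain of $g$. Then
\begin{equation}\label{cone}
|g(\tau,w)-g(\tau,w')|\ge c\|w-w'\|\qquad\mbox{if } w-w'\in{\cal C}\cup(-{\cal C}).
\end{equation}
By (\ref{drift}), there is a closed ball $B\subset W$ centered at $x^*$ such that $w(x_{k+1})-w(x_k)\in{\cal C}$ for all large $k$ with $x_k\in B$.

Assume that $\{x_k\}$ does not converge to $x^*$. After shrinking $B$, the sequence leaves $B$ infinitely often.
Consider blocks of consecutive iterates in $B$ which begin at points tending to $x^*$, with indices tending to infinity, and which end just before the next exit from $B$.
A subsequence of these finite sets converges in the Hausdorff metric to a compact set $\Lambda\subset B$.
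Since $x_{k+1}-x_k\to0$, the set $\Lambda$ is connected, contains $x^*$ and meets the boundary of $B$.
Its points are limit points of $\{x_k\}$, so $g=\ell$ and $\partial_\tau g=0$ on $\Lambda$.

Take $(\tau,w)$ and $(\tau',w')$ in $\Lambda$. Summing the increments of $w$ within each block and passing to the limit gives $w-w'\in{\cal C}\cup(-{\cal C})$.
By (\ref{cone}) and $g(\tau,w)=g(\tau',w')$,
\[
c\|w-w'\|\le|g(\tau',w')-g(\tau,w')| .
\]
For fixed $(\tau',w')$, the right-hand side is zero at $\tau=\tau'$ and is $o(|\tau-\tau'|)$ as $\tau\to\tau'$.
Thus $\Lambda$ is the graph of a function $w(\tau)$ over a nondegenerate interval containing $0$, and the derivative of this function vanishes everywhere.
Hence $w=0$ on $\Lambda$, and $N(\Phi_t(x^*))=\ell$ for all small $t$ of one sign.
For these $t$, (\ref{euler}) and (\ref{slope}) give
\[
N(x^*-tF(x^*))=\ell\big(1-\tfrac12b^*t^2+o(t^2)\big).
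\]
We can therefore fix $s\in(0,\beta_{\min})$ such that
\[
N(x-tF(x))<\big(1-\rho|t|^3/\beta_{\min}^3\big)N(x)
\]
holds at $x=x^*$ for all $t$ of that sign with $\sigma s\le|t|\le s$.
By compactness, it holds for the same $t$ and all $x$ near $x^*$.
Then P3) gives $|t_k|\ge\sigma s$ whenever $x_k$ is near $x^*$, contrary to $t_k\to0$.

\emph{Step 2: reversing a step.}
We now have $x_k\to x^*$. Since $0\ne t_k\to0$, there are infinitely many $k$ with $|t_{k+1}|<|t_k|<\beta_{\min}$. We let $k\to\infty$ through these indices.

Set $\hat t_k=t_k\hat\gamma_k/\gamma_k$. By P1), $\hat t_k-t_k=O(t_k^2)$ and $N(x_k-\hat t_kF_k)\ge N(x_k)-O(|t_k|^3)$.
The derivative of $t\mapsto N(x_k-tF_k)$ tends to $-\ell q(x^*)=0$, uniformly for $t$ between $t_k$ and $\hat t_k$. Hence
\[
N(x_{k+1})\ge N(x_k)-o(t_k^2).
\]
By P2), the value $t=-t_k$ violates (\ref{ls}) at iteration $k+1$, so
\begin{equation}\label{lower}
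N(x_{k+1}+t_kF_{k+1})\ge N(x_{k+1})-O(|t_k|^3)\ge N(x_k)-o(t_k^2).
\end{equation}
On the other hand,
\begin{equation}\label{reverse}
x_{k+1}+t_kF_{k+1}=x_k+t_k(F_{k+1}-F_k)=x_k-t_k^2G_kF_k,
\end{equation}
and $G_kF_k\to v$. By (\ref{slope}), the left-hand side of (\ref{lower}) equals $N(x_k)-t_k^2(\ell b^*+o(1))$. This contradicts $b^*>0$.
\end{proof}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem \ref{thm:main}, let $x^*$ be a limit point of $\{x_k\}$.
\begin{enumerate}
\item If $J(x^*)$ is symmetric, then $x^*$ is a stationary point of $\|F\|^2$.
\item If $A=J(x^*)$ satisfies (\ref{H}), then $F(x^*)=0$ and $x_k\to x^*$.
\end{enumerate}
\end{corollary}
\begin{proof}
In the symmetric case $F^TJ^2F=\|J^TF\|^2$, which proves Item 1.
Under (\ref{H}), Theorem \ref{thm:main} gives $F(x^*)=0$, so all limit points are zeros.
Moreover, (\ref{H}) implies that $A$ is nonsingular, so $x^*$ is the only zero in some closed ball centered at $x^*$.
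If the sequence did not converge to $x^*$, it would leave a smaller such ball infinitely often. As $x_{k+1}-x_k\to0$, it would have a limit point on the boundary of that ball, which is impossible.
\end{proof}

Since $u^TA^2u=\|A_Su\|^2-\|A_Ku\|^2$, condition (\ref{H}) holds whenever $A_S$ is nonsingular and $\|A_KA_S^{-1}\|<1$, whatever the inertia of $A_S$. It holds vacuously when $A_S$ is definite.
Limit points exist if the level set
\[
{\cal L}=\{x:\ \|F(x)\|\le R\}
\]
is bounded.

\subsection{On the impact of second derivatives and the rate of convergence}
Let $F$ be of class $C^2$. To treat the zeros of $F$ together with the other points, we work on the closed set
\[
{\cal M}=\{(x,u):\ \|u\|=1,\ F(x)=\|F(x)\|u\}.
\]
We call a pair in ${\cal M}$ \emph{critical for} \Sthree\ if
\begin{equation}\label{crit3}
q=0,\qquad -h\le b\le0 .
\end{equation}
Given $\beta_*\in[\beta_{\min},\beta_{\max}]$, we call it \emph{critical for} \Stwo\ if
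\begin{equation}\label{crit2}
q=0,\qquad \sigma|h+b|\le h+2\rho/\beta_*^2 .
\end{equation}
We need two expansions.

\begin{lemma}\label{lem:exp}
Let $F(x)\ne0$, $u=u(x)$ and $x_t=x-tF(x)$. For some $\xi$ on the segment from $x$ to $x_t$,
\begin{equation}\label{E1}
\|F(x_t)\|^2=\big(1-2tq(x)+t^2h(\xi,u)\big)\|F(x)\|^2 .
\end{equation}
If $(x^*,u^*)\in{\cal M}$, $q(x^*,u^*)=0$ and $m=(h+b)(x^*,u^*)$, then
\begin{equation}\label{E2}
q(x_t)=q(x)-t\big(m+o(1)\big)\qquad\mbox{as }(x,u,t)\to(x^*,u^*,0).
\end{equation}
\end{lemma}
\begin{proof}
Let $z(t)=F(x_t)/\|F(x)\|$. Then $z(0)=u$, $z'=-J(x_t)u$ and $z''=\|F(x)\|F''(x_t)[u,u]$.
So $(z^Tz)''=2h(x_t,u)$, and (\ref{E1}) is Taylor's formula.
Next, $q(x_t)=z^TJz/z^Tz$, where $F$, $J$ and $F''$ are now evaluated at $x_t$. In the stated limit $z\to u^*$, and
\[
(z^Tz)'=-2z^TJu\to0,\qquad (z^TJz)'=-(Ju)^TJz-z^TJ^2u-F^TF''[u,z]\to-m .
\]
Thus $\frac{d}{dt}q(x_t)\to-m$, and (\ref{E2}) follows.
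\end{proof}

The next lemma says that, away from critical pairs, short steps push the iterates away from the set $\{q=0\}$.

\begin{lemma}\label{lem:repel}
Consider \Stwo\ or \Sthree, and let $\Omega\subset{\cal M}$ be compact and free of critical pairs.
There are $\bar\gamma\in(0,1)$ and $0<c\le C$, independent of the run, such that every iteration with $(x_k,u_k)\in\Omega$, $|\beta_k|\ge\beta_*$ and $\gamma_k\le\bar\gamma$ satisfies
\begin{equation}\label{repel}
|q_k|\le C\gamma_k,\qquad \tilde\eta_k\le C\gamma_k^2,\qquad |q_{k+1}|\ge|q_k|+c\gamma_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma_k<1$ and $s_k=\hat\gamma_k|\beta_k|$. Both values $t=\pm s_k$ violate (\ref{ls}).
Take one with $tq_k\ge0$, and use (\ref{E1}) and $(1+a)^2\ge1+2a$. This gives
\begin{equation}\label{reject}
\frac{2|q_k|}{s_k}+\frac{2\tilde\eta_k}{s_k^2}<h(\xi_k,u_k)+\frac{2\rho\hat\gamma_k^{r-2}}{\beta_*^2},\qquad \|\xi_k-x_k\|\le s_k\|F_k\| .
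\end{equation}
The points $\xi_k$ lie in a fixed compact set, and $s_k\le\beta_{\max}\gamma_k/\sigma$. The first two bounds in (\ref{repel}) follow.

Suppose that the third bound fails for all $\bar\gamma$ and $c$. Then there is a sequence of iterations, possibly taken from different runs, along which $|\beta_k|\ge\beta_*$ and
\[
\gamma_k\to0,\qquad (x_k,u_k)\to(x^*,u^*)\in\Omega,\qquad \frac{q_k}{t_k}\to\zeta\in\R,\qquad \limsup\frac{|q_{k+1}|-|q_k|}{|t_k|}\le0 .
\]
Here we used compactness and the first bound, which also gives $q(x^*,u^*)=0$.
Let $h^*$ and $m$ be the values of $h$ and $h+b$ at $(x^*,u^*)$.
By (\ref{E2}), $q_{k+1}/t_k\to\zeta-m$. Hence $|\zeta-m|\le|\zeta|$, that is,
\begin{equation}\label{mz}
m^2\le2\zeta m,\qquad\mbox{and in particular}\qquad |m|\le2|\zeta| .
\end{equation}

For \Stwo\ we have $|t_k|/s_k=\sigma$, and (\ref{reject}) gives $2\sigma|\zeta|\le h^*+2\rho/\beta_*^2$. With (\ref{mz}) this is (\ref{crit2}).

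For \Sthree\ we have $|t_k|/s_k\to1$ by P1), and (\ref{reject}) gives $2|\zeta|\le h^*$.
By (\ref{E1}), the choice of sign in Step 4 implies $4t_kq_k\ge-o(t_k^2)$, so $\zeta\ge0$.
Then (\ref{mz}) gives $0\le m\le h^*$, which is (\ref{crit3}).

In both cases $(x^*,u^*)$ is critical, a contradiction.
\end{proof}

\begin{theorem}\label{thm:second}
Suppose that $F$ is of class $C^2$, and let $x^*$ be a limit point of $\{x_k\}$ with $F(x^*)\ne0$.
\begin{enumerate}
\item For \Sthree, (\ref{crit3}) holds at $x^*$.
\item For \Stwo, (\ref{crit2}) holds at $x^*$ with $\beta_*=\beta_{\min}$, and with $\beta_*=\beta_{\max}$ if the BB1 rule is used.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose not, and take $\beta_*=\beta_{\min}$ in Item 1. The critical pairs form a closed set, so some closed ball $B$ with center $x^*$ and radius $2\delta$ contains no zero of $F$ and no $x$ with $(x,u(x))$ critical.
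We may assume that $|\beta_k|\ge\beta_*$ for all large $k$ with $x_k\in B$.
Indeed, $q(x^*)=0$ and $x_k-x_{k-1}\to0$, so (\ref{betas}) gives $|\beta_{k,1}|>\beta_{\max}$ for these $k$ if $\delta$ is small.

Apply Lemma \ref{lem:repel} to $\Omega=\{(x,u(x)):x\in B\}$. Since $\gamma_k\to0$, we can choose a large $k_0$ such that $\|x_{k_0}-x^*\|\le\delta$ and, for all $k\ge k_0$,
\[
\gamma_k\le\bar\gamma,\qquad \beta_{\max}R(1+C/c)\gamma_k\le\delta .
\]
If $x_{k_0},\dots,x_k\in B$, then (\ref{repel}) gives $c\sum_{j=k_0}^{k-1}\gamma_j\le|q_k|\le C\gamma_k$, whence
\begin{equation}\label{sumg}
\sum_{j=k_0}^k\gamma_j\le(1+C/c)\gamma_k .
\end{equation}
It follows that $\|x_{k+1}-x_{k_0}\|\le\delta$ and $x_{k+1}\in B$.
By induction, (\ref{sumg}) holds for all $k\ge k_0$. This is impossible, as $\gamma_{k_0}>0$ and $\gamma_k\to0$.
\end{proof}

The same lemma yields a rate of convergence.

\begin{theorem}\label{thm:rate}
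Suppose that $F$ is of class $C^2$, that ${\cal L}$ is bounded, and that no $(x,u)\in{\cal M}$ with $x\in{\cal L}$ satisfies (\ref{crit3}). The last assumption holds if $J(x)$ satisfies (\ref{H}) for all $x\in{\cal L}$.
Let $\{x_k\}$ be generated by \Sthree\ with $\mu>0$.
Then there is $\gamma_*>0$, independent of the steplength rule, such that
\[
\gamma_k\ge\gamma_*,\qquad \|F_k\|\le R\,e^{-(\rho-\mu)\gamma_*^3k}\qquad\mbox{for all }k .
\]
The iterates converge R-linearly to a zero of $F$, and $\|F_k\|\le\epsilon$ is reached within $O(|\log\epsilon|)$ evaluations of $F$ as $\epsilon\to0$.
\end{theorem}
\begin{proof}
Apply Lemma \ref{lem:repel} with $\Omega=\{(x,u)\in{\cal M}:x\in{\cal L}\}$ and $\beta_*=\beta_{\min}$. This set contains all the pairs $(x_k,u_k)$.
Suppose $\gamma_k\le\bar\gamma$, and let $j\ge0$ be the least index such that $\gamma_j,\dots,\gamma_k\le\bar\gamma$.
Then $\gamma_{j-1}>\bar\gamma$, also when $j=0$, so
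\[
\mu\bar\gamma^3\le\tilde\eta_j\le C\gamma_j^2 .
\]
If $k>j$, then $C\gamma_k\ge|q_k|\ge c\gamma_j$ by (\ref{repel}). So $\gamma_k\ge(c/C)\gamma_j$ in any case, and we can take
\[
\gamma_*=\min\big\{\bar\gamma,\ (c/C)\sqrt{\mu\bar\gamma^3/C}\big\}.
\]
The bound on $\|F_k\|$ follows from Lemma \ref{lem:basic}(i), and R-linear convergence from $\|x_{k+1}-x_k\|\le\beta_{\max}\|F_k\|$.
Each iteration costs $O(1+|\log\gamma_*|)$ evaluations.
\end{proof}

\section{On the sharpness of the convergence conditions}
We now prove a converse of Item 1 in Theorem \ref{thm:second}. A point where (\ref{crit3}) holds with strict inequalities traps every approximate norm descent method along $\pm F_k$, unless a long step is available.

\begin{theorem}\label{thm:trap}
Suppose that $F$ is of class $C^2$, $F(x^*)\ne0$, $q(x^*)=0$, $-h(x^*)<b(x^*)<0$, and
\begin{equation}\label{nolong}
\|F(x^*-tF(x^*))\|>\|F(x^*)\|\qquad\mbox{for }0<|t|\le\beta_{\max}.
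\end{equation}
For every neighbourhood $U$ of $x^*$ there are a neighbourhood $V$ of $x^*$ and $\eta>0$ with the following property. Every sequence $x_{k+1}=x_k-t_kF_k$ which satisfies $x_0\in V$, $|t_k|\le\beta_{\max}$ and (\ref{and}) remains in $U$.
\end{theorem}
\begin{proof}
Let $h^*=h(x^*)$ and $m=h^*+b(x^*)$, so that $0<m<h^*$.
By (\ref{E2}), $\partial_\tau q=-m\ne0$ at $x^*$. After shrinking $W$, the map $x\mapsto(q(x),w(x))$ is therefore a diffeomorphism of $W$ onto a neighbourhood of the origin.

By Lemma \ref{lem:exp},
\[
q_{k+1}=q_k-m_kt_k,\qquad \|F_{k+1}\|^2=(1-2t_kq_k+h_kt_k^2)\|F_k\|^2,
\]
where $m_k\to m$ and $h_k\to h^*$ as $(x_k,t_k)\to(x^*,0)$.
If $\eta\le1$, then (\ref{and}) gives $-2t_kq_k\le3\eta_k-h_kt_k^2$. When $m_k>0$ we deduce
\[
q_{k+1}^2\le q_k^2+3m_k\eta_k-m_k(h_k-m_k)t_k^2 .
\]
Using also (\ref{drift}), we find $\delta\in(0,1)$ and $c,C>0$ such that $\|x_k-x^*\|\le\delta$ and $|t_k|\le\delta$ imply $x_k,x_{k+1}\in W$ and
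\begin{equation}\label{lyap}
q_{k+1}^2+ct_k^2\le q_k^2+C\eta_k,\qquad \|w(x_{k+1})-w(x_k)\|\le Ct_k^2 .
\end{equation}

By (\ref{nolong}) and compactness of $\{t:\delta\le|t|\le\beta_{\max}\}$, there is a ball $B\subset U$ centered at $x^*$, of radius at most $\delta$, such that for small $\eta$ the conditions $x_k\in B$ and (\ref{and}) force $|t_k|\le\delta$.
If $x_0,\dots,x_k\in B$, summing (\ref{lyap}) gives
\[
q_{k+1}^2\le q_0^2+C\eta,\qquad \|w(x_{k+1})\|\le\|w(x_0)\|+(C/c)(q_0^2+C\eta).
\]
These bounds do not depend on $k$. If $V\subset B$ and $\eta$ are small enough, they imply $x_{k+1}\in B$, and induction completes the proof.
\end{proof}

By (\ref{E1}), assumption (\ref{nolong}) follows from the other assumptions if $\beta_{\max}$ is small, and for every $\beta_{\max}$ if $F$ is affine.
This allows us to show that (\ref{H}) is the right condition on the Jacobian.

\begin{corollary}\label{cor:lin}
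Let $A$ be nonsingular and $\bar x\in\R^n$.
\begin{enumerate}
\item If $A$ satisfies (\ref{H}), then \Sthree\ applied to $F(x)=A(x-\bar x)$ converges to $\bar x$ from every starting point.
\item Otherwise, there are nonsingular matrices $A'$ arbitrarily close to $A$ with the following property. For $F(x)=A'(x-\bar x)$ there are a nonempty open set $V$ and $\eta>0$ such that no sequence $x_{k+1}=x_k-t_kF_k$ satisfying $x_0\in V$, $|t_k|\le\beta_{\max}$ and (\ref{and}) converges to $\bar x$.
\end{enumerate}
\end{corollary}
\begin{proof}
Item 1 follows from Corollary \ref{cor:main}, since ${\cal L}$ is bounded.

For Item 2, let $Z=\{u:\|u\|=1,\ u^TAu=0\}$. Here $h=\|Au\|^2>0$, $b=u^TA^2u$ and $h+b=2u^TA_SAu$.
By assumption $b\le0$ at some $u'\in Z$. We claim that $-h\le b\le0$ at some point of $Z$. We may suppose that $h+b<0$ at $u'$.

Write $u'=\sum\alpha_iv_i$, where the $v_i$ are orthonormal and $A_Sv_i=\lambda_iv_i$.
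All the vectors $\sum\pm\alpha_iv_i$ lie in $Z$, and the average of $h+b$ over the choices of signs is $2\sum\alpha_i^2\lambda_i^2\ge0$. So $h+b\ge0$ at some $u''\in Z$.
If $n=2$, the Cayley--Hamilton theorem gives $b=-\det A$ on all of $Z$, and $u''$ proves the claim.
If $n\ge3$, the image of the unit sphere under a pair of real quadratic forms is convex \cite{Br}. Applying this to $(q,h+b)$, we find a point of $Z$ where $b=-h$, and the claim again holds.

Let $u$ be as in the claim, and set $A'=A-\epsilon\,u(A^Tu+\frac12Au)^T$ with $\epsilon\in(0,1)$ small. Then $A'$ is nonsingular, $A'u=Au$, and
\[
u^T(A')^2u=(1-\epsilon)b-\tfrac12\epsilon h\in(-h,0).
\]
Theorem \ref{thm:trap} applies at $x^*=\bar x+(A')^{-1}u$.
\end{proof}

The matrices satisfying (\ref{H}) form an open set, by compactness of the unit sphere.
Hence \Sthree\ with $\mu=0$ is optimal in the following sense: no method satisfying (\ref{iter})--(\ref{and}) with $|t_k|\le\beta_{\max}$ converges, for all starting points and all $\eta$, on a larger open set of nonsingular matrices.

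Finally, we show that Theorem \ref{thm:main} is false for \Stwo, and that $\sigma=1/2$ is a threshold for that algorithm.

\begin{proposition}\label{prop:half}
Let $F(x)=A(x-\bar x)$, with $A$ symmetric and nonsingular.
\begin{enumerate}
\item If $\sigma>\frac12+\rho\|A^{-1}\|^2/\beta_*^2$, with $\beta_*$ as in Theorem \ref{thm:second}, then \Stwo\ converges to $\bar x$ from every starting point.
\item Let $A={\rm diag}(1,-1)$, $\sigma\le\frac12$, $\rho\le\frac12$ and $[1,1/\sigma]\subset[\beta_{\min},\beta_{\max}]$. There are $x_0$ and admissible sequences $\{\beta_k\}$, $\{\eta_k\}$ for which \Stwo\ has $\lim_k\|F_k\|>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
In Item 1 the iterates are bounded, and $h=b=\|Au\|^2\ge\|A^{-1}\|^{-2}$ for unit $u$. So (\ref{crit2}) never holds, and Theorem \ref{thm:second} applies.

For Item 2, let $\omega=1/(1+\rho\sigma^2)\in(\frac12,1)$ and consider the iteration with $t_k=\omega q_k$. Since $A^2=I$,
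\[
\frac{\|F_{k+1}\|^2}{\|F_k\|^2}=1-\omega(2-\omega)q_k^2,\qquad
q_{k+1}=-q_k\,\frac{2\omega-1-\omega^2q_k^2}{1-\omega(2-\omega)q_k^2}.
\]
If $q_0\ne0$ is small, the $q_k$ are nonzero and decay geometrically, so $\lim_k\|F_k\|>0$.

It remains to realize this sequence as a run of \Stwo. Write $|t_k|=\gamma_k\beta_k$, where $\gamma_k$ is a positive integer power of $\sigma$ and $\beta_k\in[1,1/\sigma)$.
The step $t_k$ satisfies (\ref{ls}), because
\[
1-\omega(2-\omega)q_k^2\le1-t_k^2\le1-2\rho\gamma_k^2\le(1-\rho\gamma_k^2)^2 .
\]
For an earlier trial $\gamma$, let $s=\gamma\beta_k$. Then $s\ge|t_k|/\sigma\ge2\omega|q_k|$ and $\sigma s<\gamma$, so for either sign the squared ratio of residual norms is at least
\[
1-2s|q_k|+s^2\ge1-\rho\sigma^2s^2>(1-\rho\gamma^2)^2 .
\]
Moreover, the step $-t_k$ increases $\|F\|$.
These finitely many steps thus violate (\ref{ls}) if $\eta_k\in(0,2^{-k}]$ is small enough, and \Stwo\ selects $t_k$.
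\end{proof}

\section{Conclusions}
Stagnation of spectral residual methods on symmetric indefinite problems can be removed through the linesearch, without adding search directions.
The limit points of \Sthree\ satisfy $F^TJ^2F\le0$ as well as $F^TJF=0$, for any safeguarded steplength rule.
This extends the convergence guarantees of \cite{MMPS,PPS} to all Jacobians satisfying (\ref{H}), and no larger open class is possible under approximate norm descent with arbitrarily small tolerances.

Our results are theoretical. The constants in Theorem \ref{thm:rate} come from a compactness argument and are not explicit, and the practical cost of the bisection step remains to be assessed numerically.

\end{document}
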